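# Causal Discovery from Edge-Covering Partitions: Generic Identifiability and Its Price in Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer causal discovery learns a graph from overlapping subsets of the variables, chosen using a superstructure of candidate edges. Shah et al. (2024) require the subsets to cover the candidate edges and to meet two further conditions. Their experiments suggest that coverage alone may be enough, and they leave open what partitioning costs in samples. We address both questions for linear Gaussian models. Edge coverage is necessary and sufficient to identify the skeleton at almost all edge weights, even for Maximal Ancestral Graphs (MAGs). Subsets of size two therefore suffice on every superstructure. The price, however, can be exponential. For the problem of deciding an edge between two hubs, we determine the sample complexity of every edge-covering partition up to a polynomial factor. It is the square of the number of independent sets in a graph defined by the partition. We also construct a planar superstructure of maximum degree three on which an edge cover needs exponentially many samples, although observing one more pair of variables makes the problem easy.

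## 1 Introduction

A causal graph records which variables act directly on which others. When there are thousands of variables, it is attractive to learn the graph in pieces. One divides the variables into overlapping subsets, analyzes each subset, and merges the results.

Shah et al. (2024) choose these subsets using a *superstructure*, an undirected graph that contains every true adjacency. Their *causal partition* has three properties: it covers each candidate edge, it can refute each false candidate inside a single subset, and it keeps each unshielded collider together. They build it by enlarging each subset to include all its neighbors, so a hub forces a large subset.

In their experiments, a partition designed only to cover edges performs about as well. This raises the question of whether the other two properties are needed. They also ask how partitioning affects sample efficiency, and how samples trade against computational savings. We show that edge coverage settles whether the skeleton can be learned, while the other jointly observed pairs can change the sample size exponentially.

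We make three contributions. **(A)** We prove that edge coverage characterizes generic identifiability of the skeleton. **(B)** We give matching sample bounds for every edge-covering partition on a two-hub problem. With $t$ common neighbors, reading a $1/s$ fraction of their covariances costs $(1+t/s)^{2s}$ samples, up to a polynomial factor. **(C)** We separate edge covers from causal expansions exponentially at maximum degree three.

## 2 Related Work

Existing guarantees for local causal discovery mostly rely on seeing a separating set together with the pair it separates. This is the role of the causal partition, of the Markov blankets in Sun et al. (2026), and of the latent-variable decomposition in Li et al. (2026). Ganian et al. (2024) give an algorithm parameterized by the number of edge-disjoint paths in the superstructure. Tillman et al. (2008) combine independence constraints from overlapping datasets, and Budroni et al. (2016) study when limited marginals cannot distinguish causal structures. Our identification result uses the numerical values of correlations. Its subset size does not depend on degree or connectivity.

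Two results are closest to ours. Vinci et al. (2019) show that an *undirected* Gaussian graphical model is identifiable when all its edges are jointly observed. Applied to a DAG, this requires covering the moral graph, including all pairs of parents. Ben-David and Rajaratnam (2012) show that, for a *known* DAG, the variances and edge covariances determine the covariance matrix. We adapt their recursion to MAGs and use it to identify an unknown graph.

On the statistical side, Liu and Chen (2026) characterize recovery from batches of discrete marginal tables in fixed dimension. They show that sampling errors in tables built from the same rows can carry additional information. Our lower bounds must control this effect as the dimension grows. They also use the fact that random subset sums are exponentially dense (Lueker, 1998), through a second-moment argument in the spirit of Impagliazzo and Naor (1996).

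## 3 Background

### 3.1 Linear Gaussian Models

Let $V$ be a set of $p$ variables and $G$ a superstructure on $V$. A graph lies *within* $G$ if its skeleton is a subgraph of $G$.

A graph with directed and bidirected edges is *ancestral* if it has no directed cycle and no bidirected edge between a vertex and one of its ancestors. It is a MAG if, in addition, every non-adjacent pair is m-separated by some set (Richardson and Spirtes, 2002). Every DAG is a MAG. The model of a MAG $D$ is

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\xi_v,\qquad \xi\sim\mathcal N(0,\Omega),$$

where $\Omega$ is positive definite and, for $u\ne v$, $\omega_{uv}=0$ unless $u\leftrightarrow v$.

We scale all variables to unit variance. This leaves one *weight* per edge, either $\lambda_{uv}$ or $\omega_{uv}$. The noise variances are $\omega_{vv}=1-\operatorname{Var}(\sum_u\lambda_{uv}X_u)$. By induction along a topological order, the correlation matrix $\Sigma=(\sigma_{uv})$ is a polynomial function of the weights. The admissible weights form an open set containing zero.

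**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $G$, $G^*$ | Superstructure and true causal graph |
| $\mathcal M(D)$ | Correlation matrices of the model of $D$ |
| $S_1,\dots,S_N$ | Subsets whose union is $V$ |
| $H$ | Graph joining two variables when some subset contains both |
| $\pi(\Sigma)$ | Diagonal of $\Sigma$ together with its entries on the edges of $H$ |

### 3.2 Learning from Subsets of Variables

Following Shah et al., we call $S_1,\dots,S_N$ a *partition* even when the subsets overlap. It is *edge-covering* if $G\subseteq H$. Its *causal expansion* adds to each subset all of its neighbors in $G$.

**Definition 3.1 (Sampling schemes).** Under **shared sampling**, there is one data matrix $\mathbf X$ with $n$ independent rows. A procedure is any randomized function of $\pi(\hat\Sigma)$, where $\hat\Sigma=\mathbf X^\top\mathbf X/n$. Under **separate sampling**, each $S_i$ is measured on its own $n_i$ independent rows. A procedure chooses the $n_i$ in advance, with $\sum_i n_i\le n$, and may use the raw data in any way.

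The Gaussian versions of PC, RFCI and GES depend on the data only through the sample covariance, as does least-squares DAGMA. Shared sampling therefore includes all four local learners used by Shah et al., followed by any rule for merging their outputs. It excludes steps that return to the full data matrix, such as their cycle-breaking heuristic. We place no limit on computation.

### 3.3 Defining Smooth Instances

A result that holds at almost all weights has an exceptional set. Placing the weights next to that set would give a large but uninformative lower bound. We prevent this with a bounded-density condition, as in the smoothed analysis of Beier and Vöcking (2004).

**Definition 3.2 (Smooth instance).** A **$\phi$-smooth instance** is a DAG with independent random weights, each with density at most $\phi$. Almost surely, all weights have absolute value at least $1/\phi$ and all noise variances are at least $1/\phi$. Error probabilities are taken over the weights, the data and the procedure.

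## 4 Edge Coverage in the Infinite Data Limit

Say that $D$ *fits* $\Sigma$ if $\pi(\Sigma)$ lies in the closure of $\pi(\mathcal M(D))$. We use a sparsest-fit rule, in the spirit of Raskutti and Uhler (2018).

> **Algorithm 1: `Sparsest_Fit`**
>
> 1. Estimate each entry of $\pi(\Sigma)$ from a subset containing it. Under separate sampling, divide the samples equally among the subsets.
> 2. Keep every MAG $D$ within $G$ for which $\pi(\mathcal M(D))$ is within distance $n^{-1/4}$ of the estimate.
> 3. Return a kept graph with the fewest edges, or the empty graph if none is kept.

**Theorem 1.** *Let the partition be edge-covering, and let $G^*$ be a MAG within $G$. For almost all admissible weights of $G^*$, every fitting MAG $D$ within $G$ has the following properties.*

1. *Every adjacency of $G^*$ is an adjacency of $D$.*
2. *If the skeletons are equal, then $D$ and $G^*$ agree on the collider status of every unshielded triple whose endpoints are adjacent in $H$.*

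*At these weights, Algorithm 1 returns the true skeleton with probability tending to one as $n\to\infty$. Conversely, suppose that an edge of $G$ is not covered. Then some nonempty DAG within $G$ has the same $\pi(\Sigma)$ as the empty graph at all weights.*

In particular, the subsets may be the edges of $G$ themselves. For example, suppose that $u\to z\to v$ for every other vertex $z$, and that $uv$ is a false candidate. The only set separating $u$ from $v$ consists of all remaining variables, so no independence test on a proper subset removes $uv$. Theorem 1 removes it using subsets of size two.

The proof is in Appendix A.1. Each missing edge of $D$ imposes a polynomial equation on the edge correlations, and a graph containing that edge generically violates the equation.

## 5 The Trade-off Between Work and Samples

### 5.1 Matching Bounds for Every Partition

Let $uv$ be an edge of $G$, and let $Z$ be a set of $t$ common neighbors of $u$ and $v$. The **two-hub problem** is to decide whether $u\to v$ is present in a DAG of the following form. For an unknown $I\subseteq Z$, its other edges are

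$$u\to z\quad(z\in Z),\qquad z\to v\quad(z\in I),\qquad v\to z\quad(z\in Z\setminus I).$$

Thus $u$ is a treatment, each $z$ is a mediator or a collider, and we ask whether the effect of $u$ on $v$ is fully mediated. Let $n^*$ be the least sample size at which some procedure has error at most $1/3$ on every $\phi$-smooth instance of this form.

**Theorem 2.** *Let $t$ exceed an absolute constant and let $\phi\ge p^6$. For any edge-covering partition, let $m$ be the number of independent sets of $H[Z]$, including the empty set. Under either sampling scheme,*

$$m^2<n^*\le m^2\,(p\phi)^{O(1)}.$$

The proof, in Appendix A.3, starts from the identity

$$\sigma_{uv}=\gamma+\sum_{z\in I}a_zb_z. \tag{1}$$

Here $\gamma$ is the direct effect, and $a_z,b_z$ are functions of the edge correlations. When no two mediators are observed together, the other observed correlations do not determine $I$. One must then decide whether $\sigma_{uv}$ equals one of $m$ subset sums. This requires precision about $1/m$, and hence about $m^2$ samples.

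### 5.2 The Optimal Trade-off

Now let $G$ consist only of $uv$ and the edges joining $u,v$ to $Z$, so that $p=t+2$. We measure work by $W=\sum_i|S_i\cap Z|^2$, the number of covariance entries among $Z$ that the local learners read. Without partitioning, $W=t^2$.

**Corollary 1.** *Under the hypotheses of Theorem 2, every edge-covering partition with $W\le t^2/s$ has*

$$n^*>(1+t/s)^{2s}.$$

*If $s$ divides $t$, this is attained up to a factor $(p\phi)^{O(1)}$ by splitting $Z$ into $s$ equal groups and adding $u,v$ to each.*

For polynomial $\phi$, polynomial sample size is therefore compatible with a constant-factor saving in work, and with no larger saving. In particular, subsets of size $o(p)$ need superpolynomially many samples if each vertex of $Z$ lies in a bounded number of them. Using the edges themselves as subsets costs $4^t$ samples, up to a polynomial factor.

## 6 An Exponential Separation at Maximum Degree Three

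The cost does not depend on the presence of hubs. Consider $p=5k+3$ vertices: $u,v,\ell_0$, and $\ell_i,x_i,z_i,y_i,r_i$ for $i\in[k]$. Choose $I\subseteq[k]$ uniformly. Given a small parameter $\eta$, draw independent uniform weights as in Table 2.

**Table 2: The ladder instance.**

| Edges | Weight range |
|---|---|
| Rails $\ell_k\to\cdots\to\ell_0$ and $r_k\to\cdots\to r_1$ | $[0.9,0.95]$ |
| $u\to\ell_0$, $\ell_0\to v$, $r_1\to v$, $x_i\to\ell_i$, $x_i\to z_i$, $y_i\to r_i$ | $[0.1,0.2]$ |
| $z_i\to y_i$ if $i\in I$, and $y_i\to z_i$ otherwise | $[\eta,2\eta]$ |
| $u\to v$, present with probability $1/2$ | $[\eta^2,2\eta^2]$ |

The superstructure consists of all these adjacencies. It is planar and has maximum degree three. The following four subsets cover its edges:

$$S_1=\{u,\ell_0\}\cup\{\ell_i,x_i,z_i\}_{i\in[k]},\quad S_2=\{z_i,y_i,r_i\}_{i\in[k]},\quad S_3=\{u,\ell_0,v\},\quad S_4=\{r_1,v\}.$$

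**Theorem 3.** *There is an absolute constant $\eta_0>0$ with the following property. Take $\eta=\eta_0$ under separate sampling, or $\eta=p^{-3}$ under shared sampling. For all sufficiently large $k$:*

1. *Using $S_1,\dots,S_4$ and $n\le4^k$ samples, every procedure for deciding whether $u\to v$ is present errs with probability at least $0.49$.*
2. *Using any causal expansion, or after adding the single subset $\{\ell_0,r_1\}$, error at most $0.01$ is achievable with $O(\eta^{-4})$ samples.*

Under separate sampling, all weights and densities are of constant order, and the gap is $O(1)$ against $2^{\Omega(p)}$. Under shared sampling, it is polynomial against $2^{\Omega(p)}$. In both cases Theorem 1 shows that the four subsets identify the skeleton almost surely. The causal expansion is also cheap here, since expanding singletons gives subsets of size at most four. The proof is in Appendix A.4.

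## 7 Conclusions & Future Directions

For generic linear Gaussian models, the requirements on a partition can be reduced to edge coverage, and no further, if the goal is the skeleton in the infinite data limit. With finite data, the additional pairs in a causal expansion can be worth an exponential factor.

Several limits remain. Algorithm 1 is exhaustive, and we give no convergence rate for it on general superstructures. The upper bound in Theorem 2 concerns the two-hub problem only. Genericity in Theorem 1 refers to the MAG weights, so it need not cover latent-variable models that impose further equations. The shared-sampling lower bounds use inverse-polynomial weights, and we do not know whether constant weights suffice. Finally, our hard instances are constructed, so they do not conflict with the good performance of edge covers that Shah et al. observed. Finding conditions that explain that performance is a natural next step.

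## Appendix A: Deferred Proofs

### A.1 Proofs from Section 4

Let $\operatorname{An}(u,v)$ consist of $u$, $v$ and their ancestors. We use two facts from Richardson and Spirtes (2002). In a MAG, non-adjacent $u,v$ are m-separated by $\operatorname{An}(u,v)\setminus\{u,v\}$. In its Gaussian model, m-separation implies conditional independence.

**Lemma 1.** *Let $u,v$ be non-adjacent in a MAG $D$. There are polynomials $q,r$ in the correlations on the edges of $D$, with $q(0)\ne0$ and $r(0)=0$, such that $P_{D,uv}=q\,\sigma_{uv}-r$ vanishes on $\mathcal M(D)$.*

*Proof.* We first show that, for weights near zero, each off-diagonal entry is a rational function of the edge correlations that is regular and zero at the origin. This is trivial for adjacent pairs. For non-adjacent pairs, induct on $|\operatorname{An}(u,v)|$.

If one vertex is an ancestor of the other, say $u$ of $v$, let $B$ be the set of parents of $v$. Then $X_u\perp X_v\mid X_B$, because $\xi_v$ is independent of the proper ancestors of $v$. Otherwise let $B=\operatorname{An}(u,v)\setminus\{u,v\}$, for which the same independence holds by the facts above. In both cases,

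$$\sigma_{uv}=\Sigma_{uB}\Sigma_{BB}^{-1}\Sigma_{Bv},$$

with value zero if $B$ is empty.

In the first case, each pair on the right is an edge or has an ancestor set that omits $v$. In the second, neither $u$ nor $v$ is an ancestor of another vertex of $\operatorname{An}(u,v)$, so each pair on the right has an ancestor set that omits one of them. The induction hypothesis therefore applies to every off-diagonal entry on the right. At the origin, the resulting expression for $\Sigma_{BB}$ is the identity and that for $\Sigma_{uB}$ is zero. This completes the induction.

Write the rational function as $r/q$ with $q(0)\ne0$. Then $q\sigma_{uv}-r$ is a polynomial in the weights that vanishes near zero, and hence identically. ∎

*Proof of Theorem 1.* Suppose that $uv$ is an adjacency of $G^*$ but not of $D$. Both graphs lie within $G\subseteq H$, so $P_{D,uv}$ involves only entries of $\pi(\Sigma)$. By continuity it vanishes whenever $D$ fits.

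Give $uv$ a small weight $x\ne0$ in $G^*$, and give all other edges weight zero. Then $P_{D,uv}=q(0)x\ne0$. So $P_{D,uv}$ is a nonzero polynomial in the weights of $G^*$, and $D$ fits only on a null set.

Next suppose that the skeletons agree, but the graphs disagree on an unshielded triple $a,c,b$ with $ab\in H$. In each graph, give $ac$ and $cb$ weight $x$ and all other edges weight zero. Both correlation matrices have $\sigma_{ac}=\sigma_{cb}=x$ and zero on all other edges. The entry $\sigma_{ab}$ is $0$ for the collider and $x^2$ for the non-collider. Since $P_{D,ab}$ vanishes at the matrix from $D$, its value at the matrix from $G^*$ is $\pm qx^2$. This is nonzero for small $x\ne0$, so again $D$ fits only on a null set.

There are finitely many graphs, which proves both properties.

The estimate in Algorithm 1 has error $O_P(n^{-1/2})$, and every non-fitting model is at a fixed positive distance from $\pi(\Sigma)$. With probability tending to one, exactly the fitting graphs are kept. They include $G^*$, so the sparsest have its skeleton.

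Finally, if $uv\in G$ is not covered, the DAG whose only edge is $u\to v$ has $\pi(\Sigma)=\pi(\mathrm{Id})$. ∎

### A.2 Tools for the Lower Bounds

Write $\mathrm{TV}$ for total variation distance. With equal prior probabilities, every test between two laws errs with probability at least $(1-\mathrm{TV})/2$. Call a matrix *nondegenerate* if its eigenvalues are bounded below by an absolute positive constant. The *observation* is the input to the procedure.

**Lemma 2.** *Let $\Sigma,\Sigma'$ be nondegenerate, and put $\delta=\|\Sigma-\Sigma'\|_F$.*

1. *Under either scheme, the laws of the observation are at distance $O(\delta\sqrt n)$.*
2. *Suppose that $\pi(\Sigma)=\pi(\Sigma')$. Under separate sampling the laws are equal. Under shared sampling, if $\delta=O(p^{-2})$, their distance is $o(1)$ as $p\to\infty$, uniformly in $n$ and in the partition.*

*Proof.* Let $1+e_1,\dots,1+e_p$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, so that $\sum e_i^2=O(\delta^2)$. We may assume $|e_i|\le1/2$, since otherwise part 1 is trivial. The Kullback–Leibler divergence for $n$ complete rows is

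$$\frac n2\sum_i\bigl(e_i-\log(1+e_i)\bigr)=O(n\delta^2).$$

Either observation is a function of $n$ complete rows, so Pinsker's inequality gives part 1.

Part 2 is immediate for separate sampling. For shared sampling with $n\le p^{7/2}$, part 1 gives $O(p^{-1/4})$.

For larger $n$ we use a theorem of Jiang and Li (2015) and Bubeck et al. (2016). Let $\Gamma$ be a symmetric matrix with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. If the population covariance is $\mathrm{Id}$ and $n/p^3\to\infty$, then $\mathrm{TV}(\sqrt n(\hat\Sigma-\mathrm{Id}),\Gamma)\to0$.

Because $\pi(\Sigma)=\pi(\Sigma')$, the observation is the same function of the centered sample covariance under both laws. The distance is therefore at most

$$o(1)+\mathrm{TV}\bigl(\Sigma^{1/2}\Gamma\Sigma^{1/2},\ \Sigma'^{1/2}\Gamma\Sigma'^{1/2}\bigr).$$

Take a singular value decomposition of $\Sigma^{-1/2}\Sigma'^{1/2}$ and use the orthogonal invariance of $\Gamma$. The last term becomes the distance between $(\Gamma_{ij})$ and $(\sqrt{(1+e_i)(1+e_j)}\,\Gamma_{ij})$. These are product measures with divergence $O(\sum_{i\le j}(e_i^2+e_j^2))=O(p\delta^2)=o(1)$. ∎

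From now on, $U$ is uniform on $[0,\epsilon]$ and independent of everything else.

**Lemma 3.** *Under each of two hypotheses, let $\Sigma$ be random, with an associated random vector $\theta$ and scalar $\tau$. Suppose that one matrix-valued function $\Sigma^\circ$ satisfies the following under both hypotheses.*

- *$\pi(\Sigma)=\pi(\Sigma^\circ(\theta,\tau))$. Under shared sampling, also $\|\Sigma-\Sigma^\circ(\theta,\tau)\|_F=O(p^{-2})$.*
- *For $0\le x\le\epsilon$, both $\Sigma$ and $\Sigma^\circ(\theta,\tau+x)$ are nondegenerate, and $\|\Sigma^\circ(\theta,\tau+x)-\Sigma^\circ(\theta,\tau)\|_F=O(\epsilon)$.*

*Then the distance between the two laws of the observation is at most the distance between the two laws of $(\theta,\tau+U)$, plus $O(\epsilon\sqrt n)+o(1)$.*

*Proof.* Replace $\Sigma$ by $\Sigma^\circ(\theta,\tau)$ using Lemma 2(2), and then by $\Sigma^\circ(\theta,\tau+U)$ using Lemma 2(1). The observation is now generated from $(\theta,\tau+U)$ by the same rule under both hypotheses. This cannot increase the distance. ∎

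The next lemma shows that many random sums, once slightly blurred, conceal a shift.

**Lemma 4.** *Let $I$ be uniform on a set of size $m$ and independent of $\theta$. Suppose that, for each $\theta$, the numbers $F_I(\theta)$ lie in an interval of length $R$. Suppose also that, for $I\ne J$, the difference $F_I(\theta)-F_J(\theta)$ has an $L_{IJ}$-Lipschitz density. Put $L=m^{-2}\sum_{I\ne J}L_{IJ}$. For $h\ge0$,*

$$\mathrm{TV}\bigl((\theta,F_I+U),(\theta,F_I+U+h)\bigr)^2\le(R+\epsilon+h)\Bigl(\frac1{m\epsilon}+Lh\Bigr).$$

*Proof.* Let $K$ be the density of $U$, and put $g_\theta(x)=m^{-1}\sum_IK(x-F_I(\theta))$. The function $T(x)=\int K(y)K(y+x)\,dy$ is a probability density with $T(0)=1/\epsilon$. With $\Delta_{IJ}=F_I-F_J$,

$$\int\bigl(g_\theta(x)-g_\theta(x-h)\bigr)^2dx=\frac1{m^2}\sum_{I,J}\bigl[2T(\Delta_{IJ})-T(\Delta_{IJ}+h)-T(\Delta_{IJ}-h)\bigr].$$

A bracket with $I=J$ is at most $2/\epsilon$. If $I\ne J$ and $\Delta_{IJ}$ has density $f$, the bracket has expectation

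$$\int T(x)\bigl[2f(x)-f(x-h)-f(x+h)\bigr]dx\le2L_{IJ}h.$$

The expected squared $L^2$ distance is thus at most $2/(m\epsilon)+2Lh$. For each $\theta$, the difference of the densities is supported in an interval of length $R+\epsilon+h$. The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

We also use two elementary facts.

**(F1)** The product of two independent uniform variables on $[1,2]$ has density $\log w$ on $[1,2]$ and $\log(4/w)$ on $[2,4]$. This density is at most $1$ and is $1$-Lipschitz on $\mathbb R$. Lipschitz bounds on densities are preserved by translation, reflection and mixing.

**(F2)** Consider the uniform law on a box. Alter one coordinate by an increasing affine map whose coefficients depend only on the other coordinates. If the endpoints of its interval move by at most a fraction $\kappa$ of its length, the law moves by $O(\kappa)$ in total variation. These errors add under composition, by the triangle inequality and data processing.

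### A.3 Proofs from Section 5

Let $\gamma$ be the weight of $u\to v$, with $\gamma=0$ if that edge is absent. Define

$$\tau=\sigma_{uv},\qquad a_z=\sigma_{uz},\qquad c_z=\sigma_{vz}-a_z\tau,\qquad b_z=\frac{c_z}{1-a_z^2}.$$

The residuals $\tilde X_z=X_z-a_zX_u$ and $\tilde X_v=X_v-\tau X_u$ have covariance $c_z$. They satisfy

$$\tilde X_z=\xi_z\ \ (z\in I),\qquad \tilde X_v=\sum_{z\in I}\lambda_{zv}\xi_z+\xi_v,\qquad \tilde X_z=\lambda_{vz}\tilde X_v+\xi_z\ \ (z\notin I).$$

Consequently,

$$\begin{aligned}a_z&=\lambda_{uz},&b_z&=\lambda_{zv}&&(z\in I),\\ a_z&=\lambda_{uz}+\tau\lambda_{vz},\quad&c_z&=\lambda_{vz}(1-\tau^2)\quad&&(z\notin I).\end{aligned}\tag{2}$$

The first line and the structural equation for $v$ give (1). For distinct $z,z'$, the residual covariance is

$$\sigma_{zz'}-a_za_{z'}=\begin{cases}0&\text{if }z,z'\in I,\\ c_zc_{z'}/(1-\tau^2)&\text{otherwise.}\end{cases}\tag{3}$$

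*Proof of Theorem 2, lower bound.* Put $\eta=p^{-2}$ and $\epsilon=\eta/m$. Choose $I$ uniformly among the independent sets of $H[Z]$. Draw the weights of the edges meeting $Z$ independently and uniformly from $[\eta,2\eta]$. Under the null hypothesis $\gamma=0$. Under the alternative, $\gamma$ is uniform on $[\eta^3,2\eta^3]$.

All noise variances are $1-O(t\eta^2)$, so each hypothesis is a mixture of $p^6$-smooth instances. By (1), $\tau=O(t\eta^2)$.

**Step 1: the reference matrix.** Let $\theta=(a_z,b_z)_{z\in Z}$, which determines the $c_z$. Let $\Sigma^\circ(\theta,\tau)$ have unit diagonal and entries

$$\sigma^\circ_{uv}=\tau,\qquad\sigma^\circ_{uz}=a_z,\qquad\sigma^\circ_{vz}=a_z\tau+c_z,\qquad\sigma^\circ_{zz'}=a_za_{z'}+\frac{c_zc_{z'}}{1-\tau^2},$$

with zeros elsewhere. By (3), it differs from $\Sigma$ only at pairs inside $I$. These pairs are unobserved, and the difference has Frobenius norm $O(t\eta^2)=O(p^{-3})$.

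All off-diagonal entries are $O(\eta)$, even after $\tau$ is increased by up to $\epsilon$, so the matrices are nondegenerate. The derivative of $\Sigma^\circ$ in $\tau$ has Frobenius norm $O(1)$. Lemma 3 therefore applies.

**Step 2: the law of $\theta$.** Condition on $I$, on $\gamma$, and on the weights of the edges meeting $I$. This fixes $\tau$. By (2), the pairs $(a_z,b_z)$ for $z\notin I$ are then independent. Each arises from $(\lambda_{uz},\lambda_{vz})$ by shifting the first coordinate by $\tau\lambda_{vz}$, and then multiplying the second by $(1-\tau^2)/(1-a_z^2)=1+O(\eta^2)$.

By (F2), each pair is within distance $O(t\eta^2)$ of uniform on $[\eta,2\eta]^2$. At a total cost of $O(t^2\eta^2)=O(p^{-2})$, we may therefore take $\theta$ to be uniform on $[\eta,2\eta]^{2t}$ and independent of $(I,\gamma)$, with

$$\tau=F_I(\theta)+\gamma,\qquad F_I(\theta)=\sum_{z\in I}a_zb_z.$$

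**Step 3: concealing $\gamma$.** For $I\ne J$, the difference $F_I-F_J$ is $\pm a_zb_z$ plus an independent variable, for any $z$ in the symmetric difference. By (F1), its density is $\eta^{-4}$-Lipschitz.

Condition on $\gamma$ and apply Lemma 4 with $R=4t\eta^2$ and $h=\gamma\le2\eta^3$. The squared distance is at most

$$(4t\eta^2+\eta/m+2\eta^3)\cdot\frac3\eta=O(1/t),$$

since $m\ge t+1$. Averaging over $\gamma$ preserves this bound.

For $n\le m^2$ we have $\epsilon\sqrt n\le\eta$. By Lemma 3, the observations are at distance $o(1)$ as $t\to\infty$. Every procedure thus has average error at least $1/2-o(1)$, and so has error above $1/3$ on some instance. ∎

*Proof of Theorem 2, upper bound.* Now $I\subseteq Z$ is arbitrary. Smoothness gives $1-a_z^2\ge\omega_{zz}\ge1/\phi$ and $1-\tau^2\ge\omega_{vv}\ge1/\phi$. By (2), $|c_z|\ge\phi^{-2}$. Hence the second case of (3) has absolute value at least $\phi^{-4}$.

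Put $\epsilon=1/(80\phi^4m)$. For $A\subseteq Z$, define

$$Q_A=\tau-\sum_{z\in A}a_zb_z.$$

If every observed correlation is estimated to within $\delta\le1/(10\phi)$, all plug-in estimates of the $Q_A$ have error $O(p\phi^2\delta)$. So do those of (3) on the edges of $H[Z]$. A sample covariance from $n'$ rows has variance at most $2/n'$, and there are fewer than $p^2$ entries to estimate. By Chebyshev's inequality, $m^2(p\phi)^{O(1)}$ samples make all plug-in errors at most $\epsilon$ with probability at least $0.95$, under either scheme. Call this event $\mathcal E$.

The procedure has two steps.

1. Let $I_0$ consist of the endpoints of those edges of $H[Z]$ for which the estimate of (3) has absolute value at most $\epsilon$.
2. Declare $u\to v$ absent if and only if $|\hat Q_{I_0\cup J}|\le\epsilon$ for some independent set $J$ of $H[Z]$.

On $\mathcal E$, the set $I_0$ consists exactly of the non-isolated vertices of $H[I]$. Thus $I\setminus I_0$ is independent. If $\gamma=0$, then $Q_I=0$ by (1), and the answer is correct.

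If the edge is present, an error on $\mathcal E$ requires $|Q_A|\le2\epsilon$ for one of at most $m$ sets $A$. This list of sets does not depend on the weights. Fix one such $A$.

- If $A\subseteq I$, then $Q_A=\gamma+\sum_{z\in I\setminus A}a_zb_z$ has slope one in $\gamma$.
- Otherwise choose $z\in A\setminus I$. By (2), $Q_A$ depends on $\lambda_{uz}$ only through $a_z$ in the term $-c_za_z/(1-a_z^2)$. The function $a/(1-a^2)$ has derivative at least one on $(-1,1)$. So $Q_A$ is monotone in $\lambda_{uz}$, with absolute slope at least $\phi^{-2}$.

In either case, conditioning on all other weights gives $\Pr(|Q_A|\le2\epsilon)\le4\epsilon\phi^3$. The total error is at most $0.05+4m\epsilon\phi^3\le0.1$. ∎

*Proof of Corollary 1.* Sah et al. (2019) prove that a graph with degrees $d_z$ has at least $\prod_z(d_z+2)^{1/(d_z+1)}$ independent sets. In $H[Z]$ we have $\sum_z(d_z+1)\le W\le t^2/s$. The function

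$$\psi(y)=\frac{\log(1+y)}y=\int_0^1\frac{dx}{1+xy}$$

is convex and decreasing. Jensen's inequality gives $\log m\ge t\,\psi(t/s)=s\log(1+t/s)$.

For $s$ equal groups, $H[Z]$ is a disjoint union of $s$ cliques, so $m=(1+t/s)^s$ and $W=t^2/s$. Both claims now follow from Theorem 2. ∎

### A.4 Proofs from Section 6

*Proof of Theorem 3.* All implied constants are absolute, and $\eta$ is sufficiently small. Let $c_i$ be the weight of $x_i\to z_i$, and $d_i$ the weight of the edge between $z_i$ and $y_i$. Let $g,\alpha,\beta,\gamma$ be the weights of $u\to\ell_0$, $\ell_0\to v$, $r_1\to v$ and $u\to v$, with $\gamma=0$ if the last edge is absent.

The parents of each rail vertex are independent, so its noise variance is at least $1-0.95^2-0.2^2>0.05$. The other noise variances also exceed $0.05$. With $\Lambda=(\lambda_{uv})$, we have $\Sigma^{-1}=(\mathrm{Id}-\Lambda)\Omega^{-1}(\mathrm{Id}-\Lambda)^\top$. Since the degrees are at most three, $\Sigma$ is nondegenerate.

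For part 2, every causal expansion has a subset containing $v$ and its neighbors $u,\ell_0,r_1$. Adding $\{\ell_0,r_1\}$ to the four subsets also makes all pairs of these variables observed. The coefficient of $u$ in the regression of $v$ on $u,\ell_0,r_1$ is $\gamma$. By nondegeneracy, it is an $O(1)$-Lipschitz function of their correlations in a neighborhood of constant radius. Hence $O(\eta^{-4})$ samples estimate it to within $\eta^2/3$ with probability $0.99$, which decides the edge.

For part 1, put $m=2^k$ and $\epsilon=\sqrt\eta/m$. For large $k$ we have $\epsilon\le\eta$.

**Step 1: the observed correlations.** The triples $(x_i,z_i,y_i)$ are mutually independent. In either orientation, $\sigma_{x_iz_i}=c_i$ and $\sigma_{z_iy_i}=d_i$. The remaining correlation $\sigma_{x_iy_i}$ is $c_id_i$ if $i\in I$, and zero otherwise. Given the weights, the marginals on $S_1$ and $S_2$ therefore do not depend on $I$.

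Let $A_i$ be the product of the weights on the paths $x_i\to\ell_i\to\cdots\to\ell_0$ and $y_i\to r_i\to\cdots\to r_1$. Then $0.01\cdot0.81^i\le A_i\le0.95^{2i}$, and

$$\rho_I:=\sigma_{\ell_0r_1}=\sum_{i\in I}A_ic_id_i=O(\eta).$$

The observed correlations involving $v$ are

$$a:=\sigma_{v\ell_0}=\alpha+\beta\rho_I+\gamma g,\qquad b:=\sigma_{vr_1}=\beta+\alpha\rho_I,\qquad\tau:=\sigma_{uv}=\alpha g+\gamma.$$

Thus $a=(1-\rho_I^2)\alpha+b\rho_I+\gamma g$. Eliminating $\alpha$ gives

$$\tau=\Phi(\rho_I)+(1-g^2)\gamma',\qquad\Phi(\rho)=\frac{g(a-b\rho)}{1-\rho^2},\qquad\gamma'=\gamma\,\frac{1-g^2/(1-\rho_I^2)}{1-g^2}.\tag{4}$$

Let $\theta$ consist of $a$, $b$ and the weights of all edges not entering $v$.

**Step 2: the reference matrix.** Take the model with $I=\emptyset$ and $\gamma=0$, with $a,b$ in place of $\alpha,\beta$, and with the other weights given by $\theta$. Overwrite its $(u,v)$ entry by $\tau$ to obtain $\Sigma^\circ(\theta,\tau)$.

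By Step 1, this matrix agrees with $\Sigma$ on all observed entries. The overwritten entry changes from $ag$ to $ag+O(\eta)$, so the matrix is nondegenerate, also after $\tau$ is increased by up to $\epsilon$. No other entry depends on $\tau$.

For $w\in S_1\setminus S_2$ and $w'\in S_2\setminus S_1$, the reference entry is zero, while

$$\sigma_{ww'}=\sum_{i\in I}\sigma_{wx_i}\,c_id_i\,\sigma_{y_iw'}=O(\eta).$$

This follows from Cauchy–Schwarz, because independence of the $x_i$ gives $\sum_i\sigma_{wx_i}^2\le1$, and likewise for the $y_i$. The identity $\sigma_{vw}=\alpha\sigma_{\ell_0w}+\beta\sigma_{r_1w}+\gamma\sigma_{uw}$ for $w\ne v$ then shows that the entries involving $v$ also differ by $O(\eta)$.

Hence $\|\Sigma-\Sigma^\circ\|_F=O(p\eta)$, which is $O(p^{-2})$ under shared sampling. Lemma 3 applies in both schemes.

**Step 3: the law of $\theta$.** Condition on $I$ and on the weights of the edges not entering $v$. Make the successive substitutions

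$$(\alpha,\beta,\gamma)\mapsto(\alpha,b,\gamma)\mapsto(a,b,\gamma)\mapsto(a,b,\gamma').$$

Each satisfies (F2) with $\kappa=O(\eta)$. The last is omitted when $\gamma=0$.

At a cost of $O(\eta)$, we may therefore take $(a,b,\gamma')$ to have the original law of $(\alpha,\beta,\gamma)$, independently of $I$ and the other weights. The value of $\tau$ is still given by (4).

**Step 4: concealing $\gamma'$.** Condition on $\gamma'$ and on all coordinates of $\theta$ except the $c_i,d_i$. We apply Lemma 4 with $F_I=\Phi(\rho_I)$ and $h=(1-g^2)\gamma'\le2\eta^2$.

On the range of $\rho_I$, the derivative $\Phi'=-gb+O(\eta)$ is bounded and bounded away from zero, and $\Phi''=O(1)$. In particular, $R=O(\eta)$.

For $I\ne J$, let $i$ be the least index at which they differ. By symmetry, assume $i\in I\setminus J$. Given all $c_j,d_j$ with $j\ne i$, the value $F_J$ is fixed, and $\rho_I$ is a constant plus $A_ic_id_i$.

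Put $s_i=0.1\,\eta A_i$. By (F1), the conditional density of $\rho_I$ is at most $s_i^{-1}$ and is $s_i^{-2}$-Lipschitz. After the change of variables $\Phi$, it is $O(s_i^{-2})$-Lipschitz. Removing the conditioning gives

$$L_{IJ}=O(\eta^{-2}\,0.81^{-2i}).$$

A fraction $2^{-i}$ of all pairs $(I,J)$ first differ at $i$. Since $2\cdot0.81^2>1$,

$$L=O\Bigl(\eta^{-2}\sum_{i\ge1}(2\cdot0.81^2)^{-i}\Bigr)=O(\eta^{-2}).$$

Lemma 4 bounds the squared distance by $O(\eta)\,(\eta^{-1/2}+O(1))=O(\sqrt\eta)$. The bound is uniform in the conditioned variables, so it persists after averaging.

For $n\le4^k$ we have $\epsilon\sqrt n\le\sqrt\eta$. By Lemma 3, the observations under the two hypotheses are at distance $O(\eta^{1/4})+o(1)$. This is below $0.02$ for large $k$, both when $\eta$ is a sufficiently small constant $\eta_0$ and when $\eta=p^{-3}$. Every procedure therefore errs with probability at least $0.49$. ∎
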